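\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dmm}{\Delta_\theta^{\mathsf{minimax}}}
\newcommand{\Dmx}{\Delta_\theta^{\mathsf{maximin}}}

\title{Stackelberg GAN beyond Concavity:\\ Sharp Bounds on the Number of Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many generators a multi-generator GAN needs to bring its minimax gap within $\epsilon$ of its limit when the payoff is not concave in the $t$ discriminator parameters. Zhang et al.\ proved that $\cO(t/\epsilon)$ generators suffice for concave payoffs. For other payoffs their bound contains additive terms and gives no rate, which leaves the $\widetilde\cO(t/\epsilon^2)$ bound of Arora et al. We show that if a Lipschitz payoff is within $\Delta$ of a concave function on each of $m$ convex pieces, then $\cO(t\sqrt m/\epsilon+t\Delta/\epsilon^2)$ generators suffice. Consequently, $\cO(t/\epsilon^{2-2/(k+2)})$ generators suffice when the payoff is concave in all but $k$ parameters. We prove lower bounds that match up to universal constants unless $\epsilon$ is exponentially small in $t$. In particular, one non-concave parameter changes the optimal rate from $1/\epsilon$ to $1/\epsilon^{4/3}$. Under the original hypotheses of Zhang et al., we also improve their $\cO(1/\epsilon)$ to $o(1/\epsilon)$ for each fixed game.
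\end{abstract}

\section{Introduction}

Generative Adversarial Nets (GANs)~\cite{goodfellow} fit a generative model by letting it compete with a discriminator. Since neither player faces a convex problem, the value of this game can depend on who moves first. The difference between the two values is the minimax gap, and an approximate equilibrium exists only if this gap is small. One way to reduce it is to average the losses of $I$ generators against a shared discriminator.

How large $I$ has to be is only partly understood. For a Lipschitz discriminator with $t$ parameters, Arora et al.~\cite{arora} showed by sampling that $\widetilde\cO(t/\epsilon^2)$ generators do as well as an infinite mixture, up to $\epsilon$. Zhang et al.~\cite{zhang}, who named the equal-weight model \emph{Stackelberg GAN}, obtained $\cO(t/\epsilon)$ from the Shapley--Folkman lemma. Their argument applies to the game in which the payoff is replaced by its concave closure, and the difference between the two games is left in the bound. It therefore does not say how fast the gap of the original game converges, even if the payoff is nearly concave, or fails to be concave in just one parameter.

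\medskip
\noindent\textbf{Our Contributions.} We find the optimal rate as a function of the non-concavity. Lipschitz constants are omitted in this summary.

\begin{itemize}
\item If the payoff is within $\Delta$ of concave on each of $m$ convex pieces, then $\cO(t\sqrt m/\epsilon+t\Delta/\epsilon^2)$ generators bring the gap within $\epsilon$ of its limit (Theorem~\ref{thm:gap}). If it is concave in all but $k$ parameters, then $\cO(t/\epsilon^{2-2/(k+2)})$ generators do so (Corollary~\ref{cor:k}). The constants are universal and there are no logarithmic factors.

\textit{Differences from prior work.} a) The case $m=1$, $\Delta=0$ has the rate of~\cite{zhang}. For $\Delta>0$, non-concavity contributes a vanishing term $\sqrt{t\Delta/I}$ in place of an additive error. b) For every $k$, the exponent of $1/\epsilon$ is smaller than in~\cite{arora}, and the dependence on $t$ stays linear. c) The Shapley--Folkman lemma preserves finitely many linear statistics of a mixture. Our rounding preserves the tangent planes of the payoff and, at the same time, most of the distance between the payoff and those planes.

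\item We prove matching lower bounds for $t\le I\le te^{t/64}$ (Theorem~\ref{thm:lower}). Thus the exponent $2-2/(k+2)$ cannot be lowered by any bound that is polynomial in $t$.

\item With the hypotheses and conclusion of the main theorem of~\cite{zhang} unchanged, a well-chosen number $o(1/\epsilon)$ of generators suffices (Theorem~\ref{thm:littleo}). We also deduce approximate equilibria with fewer generators than in~\cite{arora} (Theorem~\ref{thm:eq}).
\end{itemize}

\section{Stackelberg GAN}

\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$. Logarithms are natural. The letters $C,c$ denote positive universal constants, which may change from line to line. The oscillation of a function is its supremum minus its infimum. A coordinate of a vector in $[0,1]^N$ is \emph{fractional} if it lies in $(0,1)$.

\subsection{Model Setup}

\noindent\textbf{Preliminaries.} A generator $G_\gamma$, $\gamma\in\Gamma$, and a discriminator $D_\theta$, $\theta\in\Theta\subseteq\R^t$, have payoff
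\begin{equation}\label{eq:gan}
\phi(\gamma;\theta)=\E_{\x\sim\cP_d}f(D_\theta(\x))+\E_{\z\sim\cP_z}f(1-D_\theta(G_\gamma(\z))).
\end{equation}
Here $\cP_d$ is the data distribution, $\cP_z$ is the noise distribution and $f$ is concave. Only Theorem~\ref{thm:eq}(a) needs this form. Elsewhere $\phi$ is a general real function and $\Gamma$ is any nonempty set.

Unless stated otherwise, $\Theta$ is a nonempty compact convex subset of the unit ball of an arbitrary norm $\|\cdot\|$ on $\R^t$, and
\begin{equation}\label{eq:lip}
|\phi(\gamma;\theta)-\phi(\gamma;\theta')|\le L\|\theta-\theta'\|\qquad\text{for all }\gamma\in\Gamma,\ \theta,\theta'\in\Theta.
\end{equation}
Bounded parameters and Lipschitz dependence on them are also assumed in~\cite{arora}.

\medskip
\noindent\textbf{Values of the game.} Following~\cite{zhang}, let
\[
w_I^*:=\inf_{\gamma_1,\dots,\gamma_I}\sup_{\theta}\frac1I\sum_{i=1}^I\phi(\gamma_i;\theta),\qquad
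q^*:=\sup_\theta\inf_{\gamma_1,\dots,\gamma_I}\frac1I\sum_{i=1}^I\phi(\gamma_i;\theta)=\sup_\theta\inf_\gamma\phi(\gamma;\theta).
\]
We assume that $q^*$ is finite. The \emph{minimax gap} is $w_I^*-q^*$. We also need the mixed value
\[
V:=\inf_\mu\sup_\theta\E_{\gamma\sim\mu}\phi(\gamma;\theta),
\]
where $\mu$ ranges over finitely supported distributions on $\Gamma$. Since $q^*\le V\le w_I^*$, no number of generators can push the gap below $V-q^*$. The question is how fast it approaches this floor.

\section{Analysis of Stackelberg GAN}

We state our results here and then compare them with the literature. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Minimax Duality Gap}\label{sec:gap}

We first recall the bound to be improved. Let $\widetilde w_I$ and $\widetilde q$ be the values $w_I^*$ and $q^*$ of the game in which each $\phi(\gamma;\cdot)$ is replaced by its concave closure. Put $\Dmm:=w_I^*-\widetilde w_I$ and $\Dmx:=\widetilde q-q^*$. Zhang et al.~\cite[Theorem 1]{zhang} take $\Theta=\R^t$ and assume that
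\[
h(u):=\inf_\gamma\sup_\theta\{u^T\theta+\phi(\gamma;\theta)\}
\]
is continuous on a compact convex domain. They prove that
\begin{equation}\label{eq:zhang}
w_I^*-q^*\le\Dmm+\Dmx+\epsilon
\end{equation}
for $I>(t+1)\Delta_\gamma^{\mathsf{worst}}/\epsilon$, where $\Delta_\gamma^{\mathsf{worst}}$ is the largest difference between $h$ and its convex closure. Both $w_I^*$ and $q^*$ cancel from~\eqref{eq:zhang}, which is thus equivalent to $\widetilde w_I-\widetilde q\le\epsilon$.

We bound the original game. Call $\phi$ \emph{$(m,\Delta)$-concave} if $\Theta$ is a union of at most $m$ compact convex pieces such that, for every piece $K$ and every $\gamma$, some concave function $\psi_K(\gamma;\cdot)$ satisfies
\[
\phi(\gamma;\cdot)\le\psi_K(\gamma;\cdot)\le\phi(\gamma;\cdot)+\Delta\qquad\text{on }K.
\]
For $m=1$, the least $\Delta$ is the measure of non-concavity of Aubin and Ekeland~\cite{aubin}. Constant majorants show that every payoff satisfying~\eqref{eq:lip} is $(1,2L)$-concave.

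\begin{theorem}\label{thm:gap}
Suppose that $\phi$ satisfies~\eqref{eq:lip} and is $(m,\Delta)$-concave. Then for every $I\ge1$,
\begin{equation}\label{eq:main}
0\le w_I^*-V\le C\left(\frac{Lt\sqrt m}{I}+\sqrt{\frac{Lt\Delta}{I}}\right).
\end{equation}
In particular, $w_I^*-q^*\le(V-q^*)+\epsilon$ whenever $I\ge Ct\,(L\sqrt m/\epsilon+L\Delta/\epsilon^2)$.

Suppose further that, for some $B\in(0,L]$, every $\phi(\gamma;\cdot)$ has oscillation at most $2B$, the majorants are $B$-Lipschitz, and $\Delta\le2B$. Then $L$ and $t$ may be replaced in these bounds by $B$ and $\tau:=t\log(eL/B)$.
\end{theorem}

\begin{remark}
By~\eqref{eq:main}, the gap converges to $V-q^*$. This floor is at most $\Dmx$ (with closures taken over $\Theta$), because the minimax theorem for the concavified game gives $V\le\widetilde q$. It vanishes for concave payoffs, and also for non-concave ones in the setting of Theorem~\ref{thm:eq}(a). The last part of Theorem~\ref{thm:gap} makes the dependence on $L$ logarithmic. With constant majorants and $\epsilon\le B$ it gives $I=\cO(tB^2\log(eL/B)/\epsilon^2)$, which includes the bound of~\cite{arora}.
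\end{remark}

\begin{remark}
Some regularity such as~\eqref{eq:lip} is necessary. Given $I$, take $\Gamma=[2I]$, let $S_\theta$ run through all $I$-element subsets of $\Gamma$ as $\theta$ runs through $\R$, and put $\phi(\gamma;\theta)=\mathbf 1\{\gamma\in S_\theta\}$. The domain of $h$ is $\{0\}$, so the hypotheses of~\cite{zhang} hold with $t=1$ and $\Delta_\gamma^{\mathsf{worst}}=0$. Yet $w_I^*=1$ and $V\le1/2$.
\end{remark}

Smaller pieces trade $\Delta$ for $m$. Optimizing this trade gives the next result. It covers, for example, a logistic output layer on top of a feature map with $k$ trainable parameters.

\begin{corollary}\label{cor:k}
Let $\Theta=\Theta_1\times\Theta_2\subseteq\R^{t-k}\times\R^k$ with $0\le k\le t$. Suppose that $\phi(\gamma;a,b)$ satisfies~\eqref{eq:lip} and is concave in $a\in\Theta_1$. Then for every $I\ge1$,
\[
w_I^*-V\le CL\,(t/I)^{\frac{k+2}{2k+2}}.
\]
In particular, $w_I^*-q^*\le(V-q^*)+\epsilon$ whenever $I\ge Ct\,(L/\epsilon)^{2-\frac2{k+2}}$.
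\end{corollary}

\subsection{Optimality of the Rates}

Since every payoff is $(1,2L)$-concave, the right side of~\eqref{eq:main} can be capped at $CL\sqrt{t/I}$ for $I\ge t$. With this cap, \eqref{eq:main} and Corollary~\ref{cor:k} are sharp in all their parameters.

\begin{theorem}\label{thm:lower}
Let $t\ge4$, $t\le I\le te^{t/64}$ and $L>0$. Let $\Theta=[-1,1]^t$ with the $\ell_\infty$ norm. In each case below there is a payoff with finite $\Gamma$ that satisfies~\eqref{eq:lip}, has $V=q^*=0$, and has the stated properties.
\begin{enumerate}
\item[(a)] Given $m\ge1$ and $\Delta\ge0$, it is $(m,\Delta)$-concave and
\[
\min_{I'\le I}w_{I'}^*\ge c\min\left\{L\sqrt{\frac tI},\ \frac{Lt\sqrt m}{I}+\sqrt{\frac{Lt\Delta}{I}}\right\}.
\]
\item[(b)] Given $0\le k\le t$, it is concave in the first $t-k$ coordinates and
\[
\min_{I'\le I}w_{I'}^*\ge cL\,(t/I)^{\frac{k+2}{2k+2}}.
\]
\end{enumerate}
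\end{theorem}

For $e^{-t/128}\le\epsilon/L\le c$, the worst-case numbers of generators in the two classes are therefore of order
\[
t\min\left\{\frac{L^2}{\epsilon^2},\ \frac{L\sqrt m}{\epsilon}+\frac{L\Delta}{\epsilon^2}\right\}
\qquad\text{and}\qquad
t\left(\frac L\epsilon\right)^{2-\frac2{k+2}}.
\]
After an affine rescaling, the examples have the form~\eqref{eq:gan} with the Wasserstein choice $f(s)=s$. They are consistent with~\eqref{eq:zhang}, whose additive terms absorb the slower convergence.

The hard game in Theorem~\ref{thm:lower} depends on $I$. For a fixed game, the number of generators in~\eqref{eq:zhang} can itself be reduced. We assume $h(0)<\infty$, since otherwise $\widetilde q$ is infinite.

\begin{theorem}\label{thm:littleo}
Let $\Theta=\R^t$, and do not assume~\eqref{eq:lip}. Suppose that the domain of $h$ is compact, convex and contains $0$, and that $h$ is real-valued and continuous on it. Let $I(\epsilon)$ be the least $I$ for which~\eqref{eq:zhang} holds. Then $\epsilon I(\epsilon)\to0$ as $\epsilon\to0$.
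\end{theorem}

\subsection{Existence of Approximate Equilibrium}

As in~\cite{arora}, generators $\gamma_1^*,\dots,\gamma_I^*$ and discriminators $\theta_1^*,\dots,\theta_J^*$ form an \emph{$\epsilon$-approximate equilibrium} if
\begin{equation}\label{eq:eq}
\forall\theta,\quad\frac1I\sum_{i=1}^I\phi(\gamma_i^*;\theta)\le V+\epsilon,\qquad\qquad
\forall\gamma,\quad\frac1J\sum_{j=1}^J\phi(\gamma;\theta_j^*)\ge V-\epsilon.
\end{equation}
The floor $V-q^*$ can be removed either by expressive generators or by several discriminators.

\begin{theorem}\label{thm:eq}
Let $\phi$ and $I$ satisfy the conditions of Theorem~\ref{thm:gap} or Corollary~\ref{cor:k} for accuracy $\epsilon/2$.
\begin{enumerate}
\item[(a)] Let $\phi$ be given by~\eqref{eq:gan}, with $f$ concave and Lipschitz on $[0,1]$. Suppose that the discriminators take values in $[0,1]$, are uniformly Lipschitz in their input, and include the constant $1/2$. Suppose that for all $\x$ and $\xi>0$ some generator has $\E_\z\|G_\gamma(\z)-\x\|_2\le\xi$. Then $V=q^*=2f(1/2)$, and~\eqref{eq:eq} can be achieved with $J=1$.
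\item[(b)] Alternatively, let $\Gamma$ be a compact convex subset of the unit ball of a norm on $\R^g$, and let $-\phi$ be $L'$-Lipschitz and $(m',\Delta')$-concave in $\gamma$. Then~\eqref{eq:eq} can be achieved with any $J\ge Cg\,(L'\sqrt{m'}/\epsilon+L'\Delta'/\epsilon^2)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Related Work.} The closest results are those of~\cite{zhang} and~\cite{arora}. The expressivity assumption in Theorem~\ref{thm:eq}(a), and the computation of $V$ from it, are from~\cite{arora}; only the number of generators is new. The sampling bound goes back to work on finite games~\cite{althofer,lipton}, and small supports in concave games go back to~\cite{bks}.

Shapley--Folkman estimates of duality gaps begin with~\cite{aubin} and were refined in~\cite{udell,bi,kerdreux,dubois}. These works treat Lagrangians, which are affine in the maximizing variable and so correspond to $m=1$, $\Delta=0$. Dey and Xu~\cite{dey} obtain convergence faster than $1/I$ in that setting under a smoothness condition. Theorem~\ref{thm:littleo} needs only continuity, but it uses identical summands and a chosen $I$.

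Reis and Rothvoss~\cite{reis} use discrepancy theory to beat sampling in the approximate Carath\'eodory problem, and Ercan~\cite{ercan} constructs sampling laws that balance given features and control the residuals. Those results approximate a mixture from both sides. We need only an upper bound on its maximum, so we can allow larger errors at poor discriminators.

Our proofs borrow several ideas. Lemma~\ref{lem:round} combines the freezing of constraints of Lovett and Meka~\cite{lovett} with the energy term of Bansal's sub-isotropic rounding~\cite{bansal}, in a potential argument in the style of~\cite{levy}. It is a variant of these known tools. Carmon, Livni and Yehudayoff~\cite{carmon} split a convex loss into its tangent at the optimum and a nonnegative remainder in their analysis of empirical risk minimization. In the lower bound, the use of nearly orthogonal directions to select an affine piece follows Feldman~\cite{feldman}, and random sign matrices are a standard source of discrepancy lower bounds (see~\cite{reis}). To our knowledge, the dependence on $m$, $\Delta$ and $k$, and its optimality, are new.

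\section{Conclusions}

The number of generators needed by Stackelberg GAN passes from $t/\epsilon$ to $t/\epsilon^2$ as the discriminator loses concavity, and we have determined this transition up to universal constants. Our results concern the existence of good ensembles and say nothing about training dynamics. The lower bounds use the $\ell_\infty$ norm and $I\le te^{t/64}$. Other norms may allow a better dependence on $t$, and we do not determine the exact rate for fixed $t$ as $I\to\infty$.

\appendix

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proofs of Theorem~\ref{thm:gap} and Corollary~\ref{cor:k}: Minimax Duality Gap}

\noindent\textbf{Theorem~\ref{thm:gap} (restated).} \emph{If $\phi$ satisfies~\eqref{eq:lip} and is $(m,\Delta)$-concave, then
\[
w_I^*-V\le C\left(B\tau\sqrt m/I+\sqrt{B\tau\Delta/I}\right),\qquad\tau=t\log(eL/B),
\]
where $B=L$, or $B$ is as in the last part of the theorem.}

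\medskip
We will round a nearly optimal mixture to $I$ equal weights. The first lemma rounds most of the weights while respecting a few equations and many inequalities.

\begin{lemma}\label{lem:round}
Let $\alpha^0\in[0,1]^N$ and let $E$ be a subspace of $\R^N$. Let $(v_i,\pi_i)$ be a finite family with $v_i\in[-\frac14,\frac14]^N$ and $\pi_i\in(0,1]$. Then there is $\alpha\in[0,1]^N$ with at most $2(\dim E+\sum_i\pi_i)$ fractional coordinates such that $\alpha-\alpha^0\perp E$ and
\begin{equation}\label{eq:soft}
\ip{v_i}{\alpha-\alpha^0}\le\beta_i:=4\sum_jv_{ij}^2\alpha_j^0+\log(1/\pi_i)\qquad\text{for all }i.
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ be the set of $\alpha\in[0,1]^N$ that satisfy $\alpha-\alpha^0\perp E$ and~\eqref{eq:soft}. It is compact and contains $\alpha^0$. Choose $\zeta>0$ with $\sum_i\pi_i+\zeta N<\lfloor\sum_i\pi_i\rfloor+1$, and define
\begin{align*}
F_i(\alpha)&:=\ip{v_i}{\alpha-\alpha^0}-\beta_i+4\sum_jv_{ij}^2\alpha_j(1-\alpha_j),\\
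\Psi(\alpha)&:=\sum_i\min\{1,e^{F_i(\alpha)}\}+\zeta\sum_j\alpha_j(1-\alpha_j).
\end{align*}
Let $\alpha$ minimize $\Psi$ on $P$, and let $S:=\{i:F_i(\alpha)\ge0\}$. Since $e^{F_i(\alpha^0)}\le\pi_i$, we have $|S|\le\Psi(\alpha)\le\Psi(\alpha^0)\le\sum_i\pi_i+\zeta N$. By the choice of $\zeta$, this gives $|S|\le\sum_i\pi_i$. For $i\notin S$, inequality~\eqref{eq:soft} is strict at $\alpha$.

Let $\cF$ be the set of fractional coordinates of $\alpha$, and suppose that $n:=|\cF|>2(\dim E+|S|)$. The smooth function
\[
\overline\Psi(\alpha'):=|S|+\sum_{i\notin S}e^{F_i(\alpha')}+\zeta\sum_j\alpha_j'(1-\alpha_j')
\]
is at least $\Psi$ everywhere and equals $\Psi$ at $\alpha$. Hence $\alpha$ also minimizes $\overline\Psi$ on $P$. The Hessian of $\overline\Psi$ at $\alpha$, restricted to the coordinates in $\cF$, is $Q-\Lambda$, where
\[
Q_{jl}=\sum_{i\notin S}e^{F_i}\,\partial_jF_i\,\partial_lF_i,\qquad
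\Lambda=\operatorname{diag}\Big(2\zeta+8\sum_{i\notin S}e^{F_i}v_{ij}^2\Big)_{j\in\cF}.
\]
We have $|\partial_jF_i|=|v_{ij}+4v_{ij}^2(1-2\alpha_j)|\le2|v_{ij}|$, so $Q_{jj}<\Lambda_{jj}/2$. The positive semidefinite matrix $\Lambda^{-1/2}Q\Lambda^{-1/2}$ thus has trace less than $n/2$, and more than $n/2$ of its eigenvalues are below $1$. So $Q-\Lambda$ is negative definite on a subspace of $\R^\cF$ of dimension greater than $n/2$.

This subspace contains a vector $y\ne0$ which, extended by zeros, is orthogonal to $E$ and to all $v_i$ with $i\in S$. Then $\alpha+sy\in P$ for all small $|s|$. But $s\mapsto\overline\Psi(\alpha+sy)$ has negative second derivative at $0$, which contradicts minimality.
\end{proof}

The second lemma chooses the inequalities so that a nonnegative Lipschitz family keeps most of its mean.

\begin{lemma}\label{lem:chain}
Let $L\ge1$, $\tau=t\log(eL)$, $\eta\in(0,1]$ and $\alpha^0\in[0,1]^N$. Let $T\subseteq\Theta$ be finite, and let $r:T\to[0,6]^N$ have $2L$-Lipschitz coordinates. There is a family $(v_i,\pi_i)$ as in Lemma~\ref{lem:round}, with $\sum_i\pi_i\le1$, for which~\eqref{eq:soft} implies
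\[
\ip{r(\theta)}{\alpha}\ge(1-\eta)\ip{r(\theta)}{\alpha^0}-C\tau/\eta\qquad\text{for all }\theta\in T.
\]
\end{lemma}

\begin{proof}
Put $R(\theta):=\ip{r(\theta)}{\alpha^0}$. By Lemma~\ref{lem:net}, for each $s\ge0$ we can partition $T$ into at most $(1+2^{s+1}L)^t\le3^{\tau(s+1)}$ cells of diameter at most $2^{1-s}/L$. Stop at a level $s_*$ where all cells are singletons. In each cell fix a point that \emph{minimizes $R$}. For $\theta\in T$, let $\theta_s$ be the point fixed in its cell at level $s$. Then $R(\theta_s)\le R(\theta)$ and $\theta_{s_*}=\theta$.

Write $r(\theta)=\sum_{s=0}^{s_*}u_s$, where $u_0:=r(\theta_0)$ and $u_s:=r(\theta_s)-r(\theta_{s-1})$ for $s\ge1$. We have $\|u_s\|_\infty\le12\cdot2^{-s}$. Since $r\ge0$, we also have $\sum_j|u_{sj}|\alpha_j^0\le2R(\theta)$. Therefore
\begin{equation}\label{eq:var}
\sum_ju_{sj}^2\alpha_j^0\le24\cdot2^{-s}R(\theta).
\end{equation}
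As $\theta$ varies, $u_s$ takes at most $9^{\tau(s+1)}$ values. For each level $s$ and each such value, include the pair
\[
v=-\kappa_su_s,\qquad\pi=e^{-3\tau(s+1)},\qquad\text{where }\kappa_s:=\eta2^{s/2}/400.
\]
Then $\|v\|_\infty\le1/4$. The $\pi$'s sum to at most $\sum_{s\ge0}(9/e^3)^{s+1}<1$, as $\tau\ge1$. Dividing~\eqref{eq:soft} by $\kappa_s$ and using~\eqref{eq:var} gives
\[
-\ip{u_s}{\alpha-\alpha^0}\le\frac{96}{400}\,\eta\,2^{-s/2}R(\theta)+\frac{1200\,\tau}{\eta}(s+1)2^{-s/2}.
\]
Now sum over $s$, using $\sum_s2^{-s/2}<4$ and $\sum_s(s+1)2^{-s/2}<12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
When $B=L$, the oscillation is automatically at most $2B$, and we may assume $\Delta\le2B$ because $\phi$ is $(1,2L)$-concave. In both cases, replace each majorant by
\[
\theta\mapsto\sup_{\theta'\in K}\{\psi_K(\gamma;\theta')-B\|\theta-\theta'\|\}.
\]
This function is finite, concave and $B$-Lipschitz on $\R^t$. If $\psi_K$ was $B$-Lipschitz, it agrees with $\psi_K$ on $K$. If $B=L$, it lies between $\psi_K$ and $\phi+\Delta$ on $K$ by~\eqref{eq:lip}. So it is still an admissible majorant. We rescale $\phi$ so that $B=1$; then $L\ge1$ and $\Delta\le2$.

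Fix a finitely supported $\mu$, and let $W:=\sup_\theta\E_\mu\phi(\gamma;\theta)$. List each atom of $\mu$ exactly $I$ times to obtain $\gamma_1,\dots,\gamma_N$, and set $\alpha_j^0:=\mu(\{\gamma_j\})$. With $\varphi(\theta):=(\phi(\gamma_j;\theta))_{j\in[N]}$, we have
\[
\alpha^0\in[0,1]^N,\qquad\sum_j\alpha_j^0=I,\qquad\ip{\varphi(\theta)}{\alpha^0}\le IW\quad\text{for all }\theta\in\Theta.
\]

\emph{Step 1: tangent planes.} For each piece $K$, let $\theta_K$ maximize $\sum_j\alpha_j^0\psi_K(\gamma_j;\cdot)$ on $K$. Lemma~\ref{lem:tangent} gives affine $1$-Lipschitz functions $\ell_{K,j}\ge\psi_K(\gamma_j;\cdot)$, with equality at $\theta_K$, such that $\ell_K:=(\ell_{K,j})_j$ satisfies
\begin{equation}\label{eq:tangent}
\ip{\ell_K(\theta)}{\alpha^0}\le\sum_j\alpha_j^0\psi_K(\gamma_j;\theta_K)\le I(W+\Delta)\qquad\text{for all }\theta\in K.
\end{equation}
On $K$, the coordinates of $r_K:=\ell_K-\varphi$ are nonnegative, $2L$-Lipschitz, and at most $2\|\theta-\theta_K\|+\Delta\le6$.

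\emph{Step 2: rounding most weights.} Let $E$ be the span of the all-ones vector and all vectors $\ell_K(\theta)$. Each $\ell_K$ is affine, so $\dim E\le m(t+1)+1$. Fix $\eta\in(0,1]$ and a finite $\frac1{IL}$-net $T_K$ of each piece $K$. Apply Lemma~\ref{lem:chain} to each pair $(T_K,r_K)$, and then Lemma~\ref{lem:round} to the union of the resulting families. We obtain $\alpha\in[0,1]^N$ with $\sum_j\alpha_j=I$, whose set $\cF$ of fractional coordinates satisfies
\[
|\cF|\le2\big(m(t+1)+1+m\big)\le8mt.
\]
For $\theta\in T_K$,
\begin{align*}
\ip{\varphi(\theta)}{\alpha}&=\ip{\ell_K(\theta)}{\alpha^0}-\ip{r_K(\theta)}{\alpha}&&\text{(since $\alpha-\alpha^0\perp E$)}\\
&\le\eta\ip{\ell_K(\theta)}{\alpha^0}+(1-\eta)\ip{\varphi(\theta)}{\alpha^0}+C\tau/\eta&&\text{(by Lemma~\ref{lem:chain})}\\
&\le I(W+\eta\Delta)+C\tau/\eta.&&\text{(by~\eqref{eq:tangent})}
\end{align*}
The left side is $IL$-Lipschitz in $\theta$. Hence the same bound, with $C$ increased by $1$, holds on all of $\Theta$.

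\emph{Step 3: sampling the rest.} The number $n:=\sum_{j\in\cF}\alpha_j$ is an integer, and $n\le8mt$. Keep the $I-n$ generators with $\alpha_j=1$. If $n>0$, add $n$ generators whose indices $j_1,\dots,j_n$ are drawn independently from $\cF$ with probabilities $\alpha_j/n$. The total payoff of these $I$ generators is $\ip{\varphi(\theta)}{\alpha}+Z_\theta$, where
\[
Z_\theta:=\sum_{i=1}^n\varphi_{j_i}(\theta)-\sum_{j\in\cF}\alpha_j\varphi_j(\theta)
\]
has mean zero. Each $\varphi_j$ is $1$-Lipschitz for the metric $\min\{2,L\|\theta-\theta'\|\}$. By Hoeffding's lemma, Lemma~\ref{lem:dudley} applies with this metric and $\varsigma=\sqrt n$. Together with Lemma~\ref{lem:net}, it gives
\[
\E\sup_\theta Z_\theta\le C\sqrt n\int_0^2\sqrt{t\log(1+2L/\rho)}\,d\rho\le C\sqrt{n\tau}\le C\tau\sqrt m.
\]
Some outcome is no larger than the expectation, so
\[
w_I^*\le W+\eta\Delta+\frac{C\tau}{\eta I}+\frac{C\tau\sqrt m}{I}.
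\]
Choose $\eta=\min\{1,\sqrt{\tau/(I\Delta)}\}$, with $\eta=1$ if $\Delta=0$. Taking the infimum over $\mu$ completes the proof.
\end{proof}

\noindent\textbf{Corollary~\ref{cor:k} (restated).} \emph{If $\phi(\gamma;a,b)$ satisfies~\eqref{eq:lip} on $\Theta_1\times\Theta_2\subseteq\R^{t-k}\times\R^k$ and is concave in $a$, then $w_I^*-V\le CL(t/I)^{(k+2)/(2k+2)}$.}

\begin{proof}
For any $\theta_0$ we have $w_I^*\le w_1^*\le\inf_\gamma\phi(\gamma;\theta_0)+2L\le V+2L$. So we may assume $I\ge t$. The case $k=0$ is Theorem~\ref{thm:gap} with $m=1$ and $\Delta=0$.

Let $k\ge1$. We claim that $\phi$ is $(\lfloor(5/\rho)^k\rfloor,2L\rho)$-concave for each $\rho\in(0,5]$. For $\rho>1$ this follows from $(1,2L)$-concavity. For $\rho\le1$, note that $\Theta_2$ has diameter at most $2$ in the norm $b\mapsto\|(0,b)\|$. By Lemma~\ref{lem:net}, it has a $\rho$-net of at most $(5/\rho)^k$ points. To a net point $b_0$ assign the piece $\Theta_1\times\{b\in\Theta_2:\|(0,b-b_0)\|\le\rho\}$ and the concave majorant $\phi(\gamma;a,b_0)+L\rho$. This proves the claim.

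Theorem~\ref{thm:gap} now gives
\[
w_I^*-V\le CL\left(\frac tI\Big(\frac5\rho\Big)^{k/2}+\sqrt{\frac{2\rho t}{I}}\right).
\]
Take $\rho=5(t/I)^{1/(k+1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: Lower Bounds}

\noindent\textbf{Theorem~\ref{thm:lower} (restated).} \emph{For $t\ge4$ and $t\le I\le te^{t/64}$, the bound~\eqref{eq:main} capped at $CL\sqrt{t/I}$ and the bound of Corollary~\ref{cor:k} are attained up to universal constants by games on $[-1,1]^t$ with $V=q^*=0$, even if fewer than $I$ generators may be used.}

\begin{proof}
By scaling $\phi$ and $\Delta$, we may take $L=10$. Both parts use one construction, with a parameter $\nu\in[1,I/t]$ to be chosen later. Set
\[
d:=\lfloor t/4\rfloor\ge t/8,\qquad n:=\max\{1,\lfloor\nu/25\rfloor\}\ge\nu/50,\qquad\lambda:=\frac{dn}{2I}\le\frac18.
\]
Let $M:=1$ if $n=1$, and $M:=25n$ otherwise. Then $M\le\nu\le e^{d/8}$. If $n\ge2$, then also $\lambda\le t\nu/(200I)$.

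Choose $H\in\{\pm1\}^{M\times n}$ whose rows $H_l$ satisfy
\begin{equation}\label{eq:H}
\frac1M\sum_{l=1}^M|\ip{H_l}{y}|\ge\frac14\|y\|_2\qquad\text{for all }y\in\R^n.
\end{equation}
This is trivial for $n=1$ and is Lemma~\ref{lem:signs} otherwise. By Lemma~\ref{lem:code}, choose $\sigma_1,\dots,\sigma_M\in\{\pm1\}^d$ with pairwise inner products at most $d/2$.

Let $a$ and $a'$ be the first two blocks of $d$ coordinates of $\theta$. Let $\Gamma:=\{0\}\cup([d]\times[n])$, and for $l\in[M]$ define
\[
\ell_{0,l}(\theta):=0,\qquad\ell_{(i,j),l}(\theta):=H_{lj}a_i+4\big(1-\ip{\sigma_l}{a'}/d\big).
\]
These affine functions are $5$-Lipschitz and take values in $[-1,9]$. Let $\mu$ put mass $1/(2I)$ on each $(i,j)$ and mass $1-\lambda$ on $0$. Then $\bar\ell_l:=\E_{\gamma\sim\mu}\ell_{\gamma,l}$ is $5\lambda$-Lipschitz and takes values in $[-\lambda,9\lambda]$.

If $a'=\sigma_l$, then $\ell_{(i,j),l}=H_{lj}a_i\le1\le\ell_{(i,j),l'}$ for all $l'\ne l$. So at such points the index $l$ minimizes $\ell_{\gamma,\cdot}$ for every $\gamma$, and it also minimizes $\bar\ell_\cdot$.

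Our payoffs have the form
\[
\phi(\gamma;\theta):=\min_l\ell_{\gamma,l}(\theta)-\chi(\theta),
\]
where $\chi$ will have two properties:
\begin{enumerate}
\item[(i)] $\min_l\bar\ell_l\le\chi\le\max_l\bar\ell_l$ on $\Theta$.
\item[(ii)] For each $l$, the coordinates outside $(a,a')$ can be fixed so that $\chi=\bar\ell_l$ for $a'=\sigma_l$ and all $a$.
\end{enumerate}
By (i), $\E_\mu\phi(\gamma;\theta)\le0$ for all $\theta$, so $V\le0$. At a point as in (ii) with $a=0$, every generator has payoff $0$, so $q^*\ge0$. Thus $V=q^*=0$.

Now take any $I'\le I$ generators. Let $p_{ij}$ be the fraction of them equal to $(i,j)$, and let $y_{ij}:=p_{ij}-1/(2I)$. Either $p_{ij}=0$ or $p_{ij}\ge1/I$, so $|y_{ij}|\ge1/(2I)$. At the points in (ii), the average payoff is $\sum_ia_i\ip{H_l}{y_i}$, where $y_i=(y_{ij})_j$. We maximize over $a$, average over $l$ and use~\eqref{eq:H}. The best response earns at least
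\[
\frac1M\sum_l\sum_i|\ip{H_l}{y_i}|\ge\frac14\sum_i\|y_i\|_2\ge\frac{d\sqrt n}{8I}.
\]
Therefore
\begin{equation}\label{eq:low}
\min_{I'\le I}w_{I'}^*\ge c\,t\sqrt\nu/I.
\end{equation}
It remains to choose $\nu$ and $\chi$. If the chosen $\nu$ gives $n=1$, take $\chi=\bar\ell_1$. The payoff is then affine and $10$-Lipschitz, so it lies in both classes. In checking the classes below we therefore assume $n\ge2$.

\emph{Part (a).} Take $\nu:=\min\{I/t,\max\{m,\Delta I/(Lt)\}\}$ and $\chi:=\min_l\bar\ell_l$. Properties (i) and (ii) hold, and $\phi$ is $10$-Lipschitz. Suppose first that $\nu\le m$. The payoff is concave on each of the $M\le m$ polytopes $\{\theta\in\Theta:\chi=\bar\ell_l\}$, so it is $(m,0)$-concave. Otherwise $\nu\le\Delta I/(Lt)$. The concave majorant $\min_l\ell_{\gamma,l}+\lambda$ then exceeds $\phi$ by at most $10\lambda\le t\nu/(20I)\le\Delta$, so $\phi$ is $(1,\Delta)$-concave. In both cases~\eqref{eq:low} is the required bound.

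\emph{Part (b).} First let $k\le t/2$, and take $\nu:=(I/t)^{k/(k+1)}$. Since $n\ge2$, we have $k\ge1$. Let $b$ denote the last $k$ coordinates, which are disjoint from $a$ and $a'$. Put $\rho:=M^{-1/k}$. A grid with $\lceil M^{1/k}\rceil$ points per side contains points $b_1,\dots,b_M\in[-1,1]^k$ at pairwise distance at least $2\rho$. Define
\[
\omega_l(b):=\max\{0,1-\|b-b_l\|_\infty/\rho\}\quad(l\ge2),\qquad\omega_1:=1-\sum_{l\ge2}\omega_l,\qquad\chi:=\sum_l\omega_l(b)\,\bar\ell_l.
\]
At each $b$, at most one $\omega_l$ with $l\ge2$ is nonzero. So the $\omega_l(b)$ are convex weights with $\omega_l(b_l)=1$, which gives (i) and (ii). For fixed $b$ the function $\chi$ is affine, so $\phi$ is concave in the first $t-k$ coordinates.

In those coordinates $\chi$ is $5\lambda$-Lipschitz. Writing $\chi=\bar\ell_1+\sum_{l\ge2}\omega_l(\bar\ell_l-\bar\ell_1)$, we see that moving from one $b$ to another changes at most two terms. The Lipschitz constant of $\chi$ in $b$ is therefore at most
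\[
\frac{20\lambda}{\rho}\le\frac{t\,\nu^{1+1/k}}{10I}=\frac1{10}.
\]
Hence $\phi$ is $10$-Lipschitz, and~\eqref{eq:low} gives the bound $c(t/I)^{(k+2)/(2k+2)}$.

If $k>t/2$, use the example for $k':=\lfloor t/2\rfloor$. It is concave in the first $t-k$ coordinates as well. Since $2k'+2\ge t$, we have $(t/I)^{1/(2k'+2)}\ge e^{-1/64}$. Its gap is thus at least $c\sqrt{t/I}\ge c(t/I)^{(k+2)/(2k+2)}$.
\end{proof}

These payoffs satisfy $|\phi|\le10$. To put them in the form~\eqref{eq:gan}, let $\cP_d$ be a point mass at $\x_*$, and let the generators output distinct points $\x_\gamma\ne\x_*$. With $f(s)=s$, $D_\theta(\x_*)=1/2$ and $D_\theta(\x_\gamma)=1/2-\phi(\gamma;\theta)/20$, the GAN payoff is $1+\phi/20$.

\subsection{Proof of Theorem~\ref{thm:littleo}: Fewer Generators for a Fixed Game}

\noindent\textbf{Theorem~\ref{thm:littleo} (restated).} \emph{If $h$ is real-valued and continuous on its compact convex domain $U\ni0$, then the least $I$ with $\widetilde w_I-\widetilde q\le\epsilon$ is $o(1/\epsilon)$.}

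\begin{proof}
We start from the conjugate description used in~\cite{zhang}. Let $h_\gamma(u):=\sup_\theta\{u^T\theta+\phi(\gamma;\theta)\}$. The concave closure of $\phi(\gamma;\cdot)$ is the infimum of its affine majorants, namely $\inf_u\{h_\gamma(u)-u^T\theta\}$. It follows that
\begin{equation}\label{eq:conj}
\widetilde q=\sup_\theta\inf_u\{h(u)-u^T\theta\}=h^{**}(0),\qquad
\widetilde w_I\le\frac1I\sum_{i=1}^Ih(u_i)\quad\text{whenever }\sum_{i=1}^Iu_i=0,
\end{equation}
where $h^{**}$ is the convex closure of $h$. The graph of $h$ is compact, and so is its convex hull. Hence there are $u_1,\dots,u_r\in U$ and positive weights $p_j$ with sum $1$ such that $\sum_jp_ju_j=0$ and $\sum_jp_jh(u_j)=\widetilde q$.

Fix $0<\eta<1/(2r)$. Call an integer $I$ \emph{good} if each $Ip_j$ is within $\eta$ of an integer. The sequence $(Ip)_{I\ge0}$ lies in the compact torus $\R^r/\mathbb Z^r$, so for some $N_\eta$ its terms with $I\le N_\eta$ form an $\eta$-net of the whole sequence in the maximum metric. Taking differences shows that every interval $[N-N_\eta,N]$ with integer $N\ge0$ contains a good integer.

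Let $I\ge1/\min_jp_j$ be good. Let $n_j\ge1$ be the integer nearest to $Ip_j$, and put $e_j:=n_j-Ip_j$. Then $\sum_je_j$ is an integer of absolute value below $1$, so it is $0$ and $\sum_jn_j=I$. Take $n_j$ copies of each $u_j$.

We now correct their sum. Let $e_j^\pm$ be the positive and negative parts of $e_j$, and let $s:=\sum_je_j^+=\sum_je_j^-$. If $s=0$, the sum is already $0$. Otherwise put $\bar u:=\sum_je_j^-u_j/s\in U$, and replace one copy of each $u_j$ by $u_j+e_j^+(\bar u-u_j)\in U$. The $I$ points then sum to $\sum_j(n_j-e_j)u_j=0$. If $\omega$ is the modulus of continuity of $h$, then~\eqref{eq:conj} gives
\[
I(\widetilde w_I-\widetilde q)\le\kappa(\eta):=r\eta\max_U|h|+r\,\omega(\eta\operatorname{diam}U).
\]
Consequently $I(\epsilon)\le\kappa(\eta)/\epsilon+1/\min_jp_j+N_\eta+1$, and $\limsup_{\epsilon\to0}\epsilon I(\epsilon)\le\kappa(\eta)$. Finally, $\kappa(\eta)\to0$ as $\eta\to0$.
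\end{proof}

\subsection{Proof of Theorem~\ref{thm:eq}: Existence of Approximate Equilibrium}

\noindent\textbf{Theorem~\ref{thm:eq} (restated).} \emph{Under either (a) or (b), the stated numbers of generators and discriminators achieve~\eqref{eq:eq}.}

\begin{proof}
We have $w_I^*\le V+\epsilon/2$, so some $I$ generators satisfy the first inequality in~\eqref{eq:eq}.

(a) The constant discriminator earns $2f(1/2)$ against every generator, so $q^*\ge2f(1/2)$. The functions $\x\mapsto f(1-D_\theta(\x))$ are uniformly bounded and uniformly Lipschitz. Given $\xi>0$, we can therefore replace $\cP_d$ by a finitely supported distribution, and then each atom by a generator concentrated near it, while changing all their expectations by at most $\xi$. By concavity of $f$, the resulting mixture $\mu$ satisfies
\[
\E_\mu\phi(\gamma;\theta)\le\E_{\x\sim\cP_d}\big[f(D_\theta(\x))+f(1-D_\theta(\x))\big]+\xi\le2f(1/2)+\xi
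\]
for all $\theta$. Hence $V=q^*=2f(1/2)$, and the constant discriminator satisfies the second inequality.

(b) The payoff is uniformly continuous on the compact set $\Gamma\times\Theta$. Von Neumann's minimax theorem on increasingly fine finite nets gives $V=\sup_{\mu'}\inf_\gamma\E_{\theta\sim\mu'}\phi(\gamma;\theta)$, with $\mu'$ finitely supported. So the game $-\phi$, with the players exchanged, has mixed value $-V$. Theorem~\ref{thm:gap} for this game, with accuracy $\epsilon/2$, gives the second inequality.
\end{proof}

\section{Useful Lemmas}

All results in this section are standard.

\begin{lemma}[Volume bound; see {\cite[Section 4.2]{vershynin}}]\label{lem:net}
Every subset of a ball of radius $R$ in a $t$-dimensional normed space contains a $\rho$-net of itself with at most $(1+2R/\rho)^t$ points.
\end{lemma}

\begin{lemma}[Dudley's inequality; {\cite[Theorem 8.1.3]{vershynin}}]\label{lem:dudley}
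Let $(Z_\theta)$ be a mean-zero process with continuous paths on a compact metric space $(\Theta,\mathsf d)$ with covering numbers $N(\rho)$. Suppose that $\E e^{s(Z_\theta-Z_{\theta'})}\le e^{s^2\varsigma^2\mathsf d(\theta,\theta')^2/2}$ for all $s\in\R$ and $\theta,\theta'\in\Theta$. Then
\[
\E\sup_\theta Z_\theta\le C\varsigma\int_0^{\operatorname{diam}\Theta}\sqrt{\log N(\rho)}\,d\rho.
\]
\end{lemma}

\begin{lemma}\label{lem:tangent}
Let $\psi_1,\dots,\psi_N$ be concave and $1$-Lipschitz on $\R^t$, let $\alpha_j\ge0$, and let $\theta_K$ maximize $\sum_j\alpha_j\psi_j$ on a compact convex set $K$. There are affine $1$-Lipschitz functions $\ell_j\ge\psi_j$, with equality at $\theta_K$, such that $\theta_K$ also maximizes $\sum_j\alpha_j\ell_j$ on $K$.
\end{lemma}

\begin{proof}
By the optimality condition and the sum rule~\cite[Theorems 27.4 and 23.8]{rockafellar}, there are supergradients $g_j$ of $\psi_j$ at $\theta_K$ with $\ip{\sum_j\alpha_jg_j}{\theta-\theta_K}\le0$ for all $\theta\in K$. Each $g_j$ has dual norm at most $1$. Take $\ell_j(\theta)=\psi_j(\theta_K)+\ip{g_j}{\theta-\theta_K}$.
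\end{proof}

\begin{lemma}\label{lem:signs}
For $n\ge1$ and $M=25n$, some $H\in\{\pm1\}^{M\times n}$ satisfies~\eqref{eq:H}.
\end{lemma}

\begin{proof}
Let the entries be independent uniform signs. Khinchin's inequality~\cite{szarek} gives $\E|\ip{H_1}{y}|\ge1/\sqrt2$ for $\|y\|_2=1$. Let $\varepsilon_l$ be further independent signs. Symmetrization and the contraction inequality~\cite[Theorem 4.12]{ledoux}, in its form without absolute values, give
\[
\E\sup_{\|y\|_2=1}\Big\{\E|\ip{H_1}{y}|-\frac1M\sum_l|\ip{H_l}{y}|\Big\}\le\frac2M\,\E\Big\|\sum_l\varepsilon_lH_l\Big\|_2\le2\sqrt{\frac nM}=\frac25.
\]
The lemma follows because $1/\sqrt2-2/5>1/4$.
\end{proof}

\begin{lemma}\label{lem:code}
There are at least $e^{d/8}$ vectors in $\{\pm1\}^d$ with pairwise inner products at most $d/2$.
\end{lemma}

\begin{proof}
Take a maximal such family. Every point of $\{\pm1\}^d$ has inner product greater than $d/2$ with some member. By Hoeffding's inequality, each member accounts for at most a fraction $e^{-d/8}$ of the points.
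\end{proof}

\end{document}
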